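# Optimal convergence rates for computing the matrix logarithm by node doubling with reuse of previous evaluations

Claude

*Autonomous unpublished manuscript*

## Abstract

Okayama and Setogawa compute the matrix logarithm by a double-exponential formula in which each refinement roughly doubles the number $M$ of nodes and reuses the previous sum. Their error bound decays like $\exp(-cM/\log M)$. We determine how fast quadrature organized in this way can converge, uniformly over Hermitian matrices with spectrum in a prescribed interval $[\kappa^{-1/2},\kappa^{1/2}]$. Put

$$
\sigma_\alpha=\pi\sin(\pi\alpha)\,\frac{{}_2F_1(\alpha,1-\alpha;1;1-k^2)}{{}_2F_1(\alpha,1-\alpha;1;k^2)},\qquad k=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
$$

Without reuse, the optimal error is known to be $\exp(-(\sigma_{1/2}+o(1))M)$. We prove that the supremum of the exponential rates of doubling schemes is $\sigma_{1/3}$ if previous evaluations may be reweighted, and $\sigma_{1/4}$ if each update adds new terms to half of the previous sum. Both values lie strictly between $\sigma_{1/2}$ and the rate $\sigma_{1/2}/2$ guaranteed by the standard nested pole sequences. The upper bounds on the rate allow signed weights and nodes that lie in $[0,1]$ or form nonreal conjugate pairs. They are approached by rules with nodes in $[0,1]$ and nonnegative weights.

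## 1. Introduction

This paper concerns quadrature methods for the principal logarithm $\log(A)$ of a Hermitian positive definite matrix $A$. They start from the representation [1, Theorem 11.1]

$$
\log(A)=\int_0^1 f(t,A)\,dt,\qquad f(t,z)=\frac{z-1}{1-t+tz}. \tag{1.1}
$$

Each evaluation of the integrand requires a shifted linear solve, so we measure cost by the number $M$ of evaluations.

Tatsuoka et al. [2] applied the double-exponential (DE) formula to (1.1). Its grids, unlike those of Gauss–Legendre (GL) quadrature, are nested, so an adaptive algorithm can double the number of nodes without discarding earlier work. Their integration interval is fixed, which leaves a truncation error. Okayama and Setogawa [3] removed this error by enlarging the interval during refinement. They retained the reuse of previous evaluations and proved a bound of the form $\exp(-cM/\log M)$.

When nestedness is not required, the optimal convergence rate on a given spectral interval is classical [4, 5]. The standard nested pole sequences [6, 7, 8] guarantee half of that rate. These facts suggest the following question: *how much convergence speed must be given up in order to reuse previous evaluations?*

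We answer it for schemes whose number of nodes asymptotically doubles at each step, assuming that an interval containing the spectrum is known. There are two forms of reuse. One may store all previous evaluations and give them new weights. Alternatively, as in [2, 3], one may store only the previous sum and halve it. With $\sigma_\alpha$ as in the abstract, the results are as follows.

| Information reused | Supremum of the rates | Form for large $\kappa$ |
|---|---|---|
| Nothing (classical) | $\sigma_{1/2}$ | $2\pi^2/\log(16\kappa)$ |
| All evaluations | $\sigma_{1/3}$ | $2\pi^2/\log(729\kappa/16)$ |
| Half of the previous sum | $\sigma_{1/4}$ | $2\pi^2/\log(256\kappa)$ |

The three convergence factors $e^{-\sigma_\alpha}$ are $q_2$, $q_3^{3/4}$, and $q_4^{1/2}$, where $q_2$ is Jacobi's nome and $q_3,q_4$ are Ramanujan's cubic and quartic nomes [9], all evaluated at $k^2$. Reuse therefore lowers the optimal rate for every $\kappa>1$. However, the relative loss tends to zero as $\kappa\to\infty$, and in that limit our schemes improve on the rate of the standard nested sequences by a factor approaching two.

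Section 2 recalls the algorithm of Okayama and Setogawa, defines the schemes under study, and reviews known rates. Section 3 states and proves the main theorem. Section 4 lists numerical values of the rates, and Section 5 discusses what remains open. An inequality based on the argument principle is proved in the appendix.

## 2. The algorithm of Okayama and Setogawa and related results

### 2.1. Idea of the approximation

With $t(x)=1/(1+e^{-\pi\sinh x})$, the approximation in [3] is

$$
S_n^{\mathrm{DE}}=\frac1n\sum_{|l|\le\lceil n\operatorname{arsinh}(\pi n)\rceil}t'(l/n)\,f(t(l/n),A).
$$

Their adaptive algorithm runs through $n=1,2,4,\dots$ using an update of the form

$$
S_{2n}^{\mathrm{DE}}=\tfrac12S_n^{\mathrm{DE}}+(\text{terms at new nodes}). \tag{2.1}
$$

We keep this structure and leave the nodes and weights free.

**Definition 2.1.** A *node list* is a finite multiset $X$ in $[0,1]\cup(\mathbb C\setminus\mathbb R)$ that is invariant under conjugation. A *rule on* $X$ is a rational function $S(z)=\sum_{t\in X}w_tf(t,z)$ that is real on the real axis. A *doubling scheme* is a sequence of rules $S_j$ on node lists $X_j$ such that

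$$
X_j\subset X_{j+1},\qquad M_{j+1}/M_j\to2,\qquad\text{where } M_j=|X_j|.
$$

The scheme is *recursive* if $S_{j+1}-\frac12S_j$ is a rule on $X_{j+1}\setminus X_j$ for every $j$.

A node that is evaluated again is counted again, and a conjugate pair counts as two nodes. The node $t$ corresponds to the pole $z=1-1/t$, so the excluded nodes are exactly those whose pole lies in $(0,\infty)$. The refinement sequences of [2, 3] are recursive doubling schemes.

Fix $\kappa>1$ and put

$$
L=\tfrac12\log\kappa,\qquad E=[e^{-L},e^L],\qquad k=\tanh(L/2),\qquad k'=1/\cosh(L/2).
$$

Every Hermitian positive definite matrix with condition number at most $\kappa$ has a positive multiple with spectrum in $E$. By unitary diagonalization, the largest value of $\|\log(A)-S_j(A)\|_2$ over Hermitian matrices with spectrum in $E$ is

$$
\varepsilon_j=\max_{z\in E}|\log z-S_j(z)|.
$$

We define the *rate* of a scheme as $\liminf_{j\to\infty}M_j^{-1}\log(1/\varepsilon_j)$.

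### 2.2. Known convergence rates

Write $F_\alpha(x)={}_2F_1(\alpha,1-\alpha;1;x)$, so that

$$
\sigma_\alpha=\pi\sin(\pi\alpha)\,F_\alpha(k'^2)/F_\alpha(k^2). \tag{2.2}
$$

The theory of Markov functions, applied to $(\log z)/(z-1)$, gives the following benchmark.

**Theorem 2.2** (Gonchar [4]; see also Beckermann et al. [5, Corollary 2.4]). *The infimum of $\max_E|\log z-S(z)|$ over all rules with $M$ nodes is $\exp(-(\sigma_{1/2}+o(1))M)$ as $M\to\infty$.*

Nested pole sequences based on generalized Leja points [6] or equidistributed sequences [7, 8] guarantee the rate $\sigma_{1/2}/2$. The conformally mapped trapezoidal rule of Hale et al. [10, Section 3] has error $O(\exp(-\pi^2M/(\log\kappa+6)))$ when its poles are counted as above, which is also about half of the optimal rate.

Nested rules have also been studied in terms of polynomial degree. Kronrod [11] and Patterson [12] choose new nodes to maximize the degree while keeping the old ones, and Rabinowitz [13] determined the exact degree of Kronrod's extension. Laurie's stratified sequences [14] rescale the old weights by a common factor, as in (2.1). Our construction adapts these extension ideas to uniform approximation on $E$.

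## 3. Optimal rates of doubling schemes

### 3.1. Main result and idea of the proof

**Theorem 3.1.** *Let $\kappa>1$, and let schemes be as in Definition 2.1.*

1. *The supremum of the rates of all doubling schemes is $\sigma_{1/3}$.*
2. *The supremum of the rates of all recursive doubling schemes is $\sigma_{1/4}$.*

*Both suprema are unchanged if every $S_j$ is required to have nodes in $[0,1]$ and nonnegative weights.*

The next result compares these values with Theorem 2.2.

**Proposition 3.2.** *For every $\kappa>1$,*

$$
\tfrac34\sigma_{1/2}<\sigma_{1/3}<\sigma_{1/2},\qquad \tfrac12\sigma_{1/2}<\sigma_{1/4}<\sigma_{1/2}.
$$

*As $\kappa\to\infty$, we have $2\pi^2/\sigma_\alpha=\log(K_\alpha\kappa)+o(1)$, where $K_{1/2}=16$, $K_{1/3}=729/16$, and $K_{1/4}=256$.*

We treat both parts of the theorem together. From now on,

$$
\alpha\in\{1/3,1/4\},\qquad p=4\sin^2(\pi\alpha),\qquad \sigma=\sigma_\alpha .
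$$

Thus $p=3$ refers to general doubling schemes and $p=2$ to recursive ones. Let $\mathbb H$ be the upper half-plane and $\Gamma=(0,\infty)\setminus E$. Boundary values are taken from $\mathbb H$.

Both halves of the proof are suggested by the fact that halving the mesh of a trapezoidal rule roughly squares its error. In Section 3.3 we form a quadratic combination of two successive errors. Reuse limits the number of its poles, and hence how small it can be on $E$. In Sections 3.4 and 3.5 we square the error explicitly and then correct the result by exponentially small changes that leave the old nodes fixed. One pair of harmonic functions governs both arguments.

### 3.2. Two auxiliary harmonic functions

We identify $z\in\mathbb H$ with $u=\log z$ in the strip $0<\operatorname{Im}u<\pi$. There, $k'\cosh(u/2)$ has positive real part and avoids $[1,\infty)$. Hence

$$
\chi=\arcsin(k'\cosh(u/2)),\qquad \vartheta=\pi/2-\chi
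$$

are analytic. Put $\beta=1-2\alpha$ and $c_\alpha=1/(4F_\alpha(k^2))$. Define $\Phi$ and $\Psi$ to vanish at $u=0$ and to have the $u$-derivatives

$$
\Phi'=c_\alpha\tan(\pi\alpha)\frac{\sin\beta\vartheta}{\sin\vartheta},\qquad
\Psi'=\frac{c_\alpha}{\cos\pi\alpha}\,\frac{\sin\beta\chi}{\cos\chi}. \tag{3.1}
$$

Since $\beta\chi+\beta\vartheta=\pi/2-\pi\alpha$, the addition formulas give

$$
\Phi'+\Psi'=c_\alpha\frac{\cos\beta\vartheta}{\sin\vartheta},\qquad
p\Psi'+4\Phi'=4c_\alpha\sin(\pi\alpha)\frac{\cos\beta\chi}{\cos\chi}. \tag{3.2}
$$

These derivatives are $O(e^{-\alpha|u|})$ at the ends of the strip and have at most inverse square-root singularities at $u=\pm L$. Consequently, as functions of $z$, both $\Phi$ and $\Psi$ are continuous on $\overline{\mathbb H}\cup\{\infty\}$ and of bounded variation on its boundary. Set

$$
\phi=\operatorname{Im}\Phi,\qquad\psi=\operatorname{Im}\Psi,\qquad U=\sigma-p\psi-4\phi,\qquad V=2(\phi+\psi),
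$$

and extend these four functions symmetrically to the lower half-plane. Let $\mathcal G(z,\zeta)$ be the Green function of $\overline{\mathbb C}\setminus E$, with singularity $-\log|z-\zeta|$.

**Lemma 3.3.** *The following statements hold in the $z$-plane.*

1. *The functions $\phi,\psi,U$ are nonnegative. Moreover, $\phi=0$ on $[0,\infty]$, $\psi=0$ on $E$, $U=0$ on $[-\infty,0]$, and $0<\psi<\sigma/p$ on $(-\infty,0)$.*
2. *Orient the real axis from left to right. On $E$, the measures $d\operatorname{Re}\Phi$ and $d\operatorname{Re}\Psi$ are positive, with combined mass $\pi/2$. On $\Gamma$, we have $d\operatorname{Re}\Phi=-d\operatorname{Re}\Psi\ge0$. On $(-\infty,0)$, we have $d\operatorname{Re}\Psi=0$ and $d\operatorname{Re}\Phi\le0$.*
3. *The function $\varrho(v)=\frac1{2\pi}(p\Psi'+4\Phi')|_{u=v+i\pi}$ is positive, even, and $O(e^{-\alpha|v|})$. The image $\nu$ of $\varrho(v)\,dv$ under $v\mapsto-e^v$ is a probability measure, and $V(z)=\int\mathcal G(z,\zeta)\,d\nu(\zeta)$.*

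**Proof.** On $E$ we have $0<\chi\le\pi/2$, so $\Phi'$ and $\Psi'$ are positive. On $\Gamma$ we have $\chi=\pi/2+iy$, where $y$ has the sign of $u$. Thus $\Phi'>0$ and

$$
\Phi'+\Psi'=ic_\alpha\cosh(\beta y)/\sinh y .
$$

On the line $u=v+i\pi$ we have $\chi=iy$, where $y$ has the sign of $v$. There $\Psi'/i$ is real with the sign of $v$, and $p\Psi'+4\Phi'$ is real and positive. Since $v$ decreases when $z=-e^v$ increases, the sign assertions in (2) follow.

We next use the identity [15, Eq. 15.4.14]

$$
\frac{\cos\beta x}{\cos x}={}_2F_1(\alpha,1-\alpha;\tfrac12;\sin^2x).
$$

For $0<\ell<1$, termwise integration shows that the mean of ${}_2F_1(\alpha,1-\alpha;\frac12;\ell^2\sin^2\tau)$ over $0<\tau<\pi/2$ is $F_\alpha(\ell^2)$. On $E$, substitute $k'\sinh(u/2)=k\sin\tau$. Then $\sin\vartheta=k\cos\tau$ and $du/\sin\vartheta=2\,d\tau/\cos\vartheta$, so

$$
\int_{-L}^L(\Phi'+\Psi')\,du=2\pi c_\alpha F_\alpha(k^2)=\pi/2 .
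$$

This completes (2). On the segment $u=i\tau$, $0\le\tau\le\pi$, we have $\sin\chi=k'\cos(\tau/2)$. Integration along it gives

$$
(p\psi+4\phi)|_{z=-1}=4\pi c_\alpha\sin(\pi\alpha)F_\alpha(k'^2)=\sigma,\qquad\psi|_{z=-1}>0 .
$$

It follows that $U=0$ on the negative axis, while $\phi=0$ on the positive axis and $\psi=0$ on $E$. By continuity, $\psi=\sigma/p$ at $0$ and $\infty$. On $\Gamma$ and on the negative axis, $\psi$ increases strictly with $|\operatorname{Re}u|$. This proves the inequalities in (1) on the boundary, and the maximum principle extends them to $\mathbb H$.

The pointwise properties of $\varrho$ follow from (3.2). Since $\varrho=\frac2\pi\operatorname{Re}(\Phi'+\Psi')$ on $\operatorname{Im}u=\pi$, Cauchy's theorem in the strip and (2) give $\int\varrho\,dv=1$. The normal derivative of $V$ vanishes on $\Gamma$. On $\operatorname{Im}u=\pi$, its inward normal derivative is $-\pi\varrho$. Hence $\Delta V=-2\pi\nu$ off $E\cup\{0,\infty\}$. The difference $V-\int\mathcal G\,d\nu$ is bounded and harmonic there and vanishes on $E$, so it is zero. ∎

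**Proof of Proposition 3.2.** The same computation with $\beta=0$ shows that $V_*=2c_{1/2}\operatorname{Im}\int_0^u du/\sin\vartheta$ equals $\sigma_{1/2}/2$ on $(-\infty,0)$ and is the Green potential of a probability measure $\nu_*$ there. By symmetry of $\mathcal G$,

$$
\int V\,d\nu_*=\int V_*\,d\nu=\sigma_{1/2}/2 .
$$

On $(-\infty,0)$, the function $2V=\sigma+(4-p)\psi$ lies strictly between $\sigma$ and $4\sigma/p$. This proves the inequalities.

As $x\downarrow0$, we have $F_\alpha(1-x)=\pi^{-1}\sin(\pi\alpha)\log(R_\alpha/x)+O(x|\log x|)$, where $R_\alpha=16,27,64$ for $\alpha=\frac12,\frac13,\frac14$, respectively [15, Eq. 15.8.10]. Taking $x=k'^2\sim4/\sqrt\kappa$ gives the asymptotic formula. ∎

### 3.3. Evaluation of the error from below

For a node list $X$, write $\sum_Xh=\sum_{t\in X}h(1-1/t)$.

**Lemma 3.4.** *Consider a doubling scheme, assumed recursive if $p=2$. Whenever $\varepsilon_j\le1$,*

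$$
\log\frac1{\max\{\varepsilon_j^2,\varepsilon_{j+1}\}}\le2(p-2)\sum_{X_j}\psi+\sum_{X_{j+1}}(2\psi+4\phi)+C, \tag{3.3}
$$

*where $C$ depends only on $\kappa$.*

**Proof.** Put $e_j=\log z-S_j$ and

$$
G=e_j^2-2e_je_{j+1}+2\pi i\,e_{j+1}.
$$

This is a quadratic polynomial in $\log z$ with rational coefficients and leading coefficient $-1$. We need three properties of it.

First, $G$ is real on the negative axis. Indeed, $e_j=y_j+i\pi$ there with $y_j$ real, and $G=y_j^2-2y_jy_{j+1}-\pi^2$.

Second, $\operatorname{Im}G=2\pi e_{j+1}$ on the positive axis. Hence $|G|\ge|e_{j+1}|$ there. Also, $G$ takes no negative value there, because $\operatorname{Im}G=0$ implies $G=e_j^2$.

Third, let $m_j(a)$ be the multiplicity in $X_j$ of the node with pole $a$. The coefficients of $G$ have poles at $a$ of order at most

$$
(p-2)m_j(a)+m_{j+1}(a).
$$

For $p=3$ this follows from $m_j\le m_{j+1}$. For $p=2$, write $G=-e_j(2e_{j+1}-e_j)+2\pi ie_{j+1}$ and note that $2e_{j+1}-e_j=\log z-2(S_{j+1}-\frac12S_j)$.

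Apply Lemma A.1 with $g=G$, $H=\Psi$, and $I=(0,\infty)$. At a zero of order $m\ge1$ in $I$, the jump $\jmath$ of the principal argument satisfies $\jmath\ge-2\pi$ and $\pi m+\jmath\in2\pi\mathbb Z$. Hence $\pi m+\jmath\ge0$, and all zeros may be dropped from the lower bound. Since nonreal nodes occur in conjugate pairs, we obtain

$$
\int_{\mathbb R}\log|G|\,d\operatorname{Re}\Psi\ge-\pi(p-2)\sum_{X_j}\psi-\pi\sum_{X_{j+1}}\psi-C. \tag{3.4}
$$

Next apply Lemma A.1 with $g=e_{j+1}$, $H=\Phi$, and $I=(-\infty,0)$. On $I$ we have $\operatorname{Im}g=\pi$, so there are no zeros, and each pole has $\pi m+\jmath\ge-2\pi$. Therefore

$$
\int_{\mathbb R}\log|e_{j+1}|\,d\operatorname{Re}\Phi\ge-2\pi\sum_{X_{j+1}}\phi-C. \tag{3.5}
$$

Add (3.4) and (3.5), and use Lemma 3.3(2). The negative axis contributes at most zero to the left side, since $|e_{j+1}|\ge\pi$ there. The set $\Gamma$ contributes $\int_\Gamma\log|e_{j+1}/G|\,d\operatorname{Re}\Phi\le0$. The interval $E$ contributes at most $\frac\pi2\log(10\max\{\varepsilon_j^2,\varepsilon_{j+1}\})$. This yields (3.3). ∎

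**Proof of the upper bounds in Theorem 3.1.** Suppose that $s>0$ and $\varepsilon_j\le e^{-sM_j}$ for all large $j$. Put $a_j=M_j^{-1}\sum_{X_j}\psi$, which lies in $[0,\sigma/p]$. Because $U\ge0$, we have $2\psi+4\phi\le\sigma-(p-2)\psi$. Dividing (3.3) by $M_{j+1}$ gives

$$
s\le\sigma+(p-2)(a_j-a_{j+1})+o(1).
$$

Averaging over $j$ shows that $s\le\sigma$. ∎

### 3.4. Construction of nearly optimal schemes

Let $\mathcal P$ be the class of functions $Y$ that are meromorphic in $\mathbb C\setminus[0,\infty)$, satisfy $Y(\bar z)=\overline{Y(z)}$, map $\mathbb H$ into $\mathbb H$, and extend continuously from $\mathbb H$ to $(0,\infty)$. Their poles are negative and simple, with negative residues. Write $J_T=[-e^T,-e^{-T}]$. The construction rests on the following lemma, which is proved in Section 3.5.

**Lemma 3.5.** *For every sufficiently large $T$, there are a positive integer $N_0$, a constant $C$, and functions $Y_1,Y_2,\ldots\in\mathcal P$ with the following properties, where $N_j=2^jN_0$.*

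1. *$\operatorname{Im}Y_j=\pi$ on $(0,\infty)$, and $|Y_j-i\pi|\le Ce^{-\sigma N_j}$ on $E$.*
2. *Every pole of $Y_j$ is a pole of $Y_{j+1}$. If $p=2$, its residue is exactly halved.*
3. *If $n_j$ is the number of poles of $Y_j$ in $J_T$, then $n_j/N_j$ converges to a limit in $[1,1+2/T]$.*

**Completion of the proof of Theorem 3.1.** Take $T\ge2L$ large. By (1) and the Stieltjes inversion formula, the measure in the Nevanlinna representation of $Y_j$ [16, Chapter II] is Lebesgue measure on $(0,\infty)$. This is the representing measure of $i\pi-\log z$. Hence $R_j=Y_j-i\pi+\log z$ has a Nevanlinna representation with a positive atomic measure on $(-\infty,0]$.

For $t=1/(1-a)$, we have $(a-z)^{-1}-(a-1)^{-1}=t^2f(t,z)$. Therefore

$$
R_j(z)-R_j(1)=\int_{[0,1]}f(t,z)\,d\mu_j(t), \tag{3.6}
$$

where $\mu_j$ is positive. It has mass $t^2|\operatorname{Res}_aY_j|$ at the node of each pole $a$, and any remaining mass lies at $0$ and $1$. By (1), the function (3.6) differs from $\log z$ by $O(e^{-\sigma N_j})$ on $E$. Since $f(t,e^L)\ge1-e^{-L}$, the total masses of the $\mu_j$ are bounded.

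Keep the $n_j$ atoms corresponding to $J_T$. The rest of $\mu_j$ lies in two intervals of length less than $e^{-T}$ at the ends of $[0,1]$. Replace each of these two parts by its Gauss rule with $l_j=\lceil\sigma N_j/T\rceil$ nodes. A part with fewer atoms is kept and padded with zero weights. The resulting rule $S_j$ has nodes in $[0,1]$ and nonnegative weights.

For $z\in E$ and $0\le t\le e^{-T}$, we have $|t(z-1)|\le e^{-T/2}$. The Taylor polynomial of $f(\cdot,z)$ of degree $2l_j-1$ therefore has error $O(e^{-Tl_j})$ on this interval. The identity $f(1-t,z)=-f(t,1/z)$ handles the other end. The Gauss rules integrate these polynomials exactly and have bounded mass, so $\varepsilon_j=O(e^{-\sigma N_j})$.

Let $X_1$ be the list of nodes of $S_1$. To obtain $X_{j+1}$, append to $X_j$ the new nodes corresponding to $J_T$, the Gauss nodes of $S_{j+1}$, and a second copy of the Gauss nodes of $S_j$. By (2), this gives nested lists on which the $S_j$ are rules. If $p=2$, the old nodes from $J_T$ cancel in $S_{j+1}-\frac12S_j$, so the scheme is recursive. Finally,

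$$
M_j=n_j+6\sigma N_j/T+o(N_j).
$$

By (3), $M_{j+1}/M_j\to2$, and the rate is at least $\sigma/(1+(2+6\sigma)/T)$. Letting $T\to\infty$ proves the theorem. ∎

### 3.5. Proof of Lemma 3.5

We first perturb the functions of Section 3.2 to obtain strict inequalities. Let $\nu_T$ be the restriction of $\nu$ to $J_T$, normalized to mass one, and put $P(z)=\int\log|z-\zeta|\,d\nu_T(\zeta)$. In this subsection, primes denote derivatives with respect to $z$.

**Lemma 3.6.** *For every sufficiently large $T$, there are numbers $\delta,\eta>0$, a positive integer $N_*$, a polynomial $\omega$ of degree $pN_*$ that is positive on $\mathbb R$, and a function $\Theta$ analytic near $\overline{\mathbb H}\setminus\{0\}$, such that the following hold with $\Omega=|\omega|^{1/N_*}e^{-pP}$.*

1. *$\Omega\le e^{-\eta}$ on $\mathbb R$, and $\Omega\le e^{-2\sigma}$ on $E$.*
2. *$\operatorname{Re}\Theta>0$ in $\mathbb H$, $\operatorname{Re}\Theta=0$ on $(-\infty,0)$, and $\Theta'\ne0$ on $J_{T+1}$. On $J_T$, the function $|\Theta'|/(2\pi)$ strictly exceeds the density of $\nu_T$ and has integral less than $1+1/T$.*
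3. *For $x=e^v>0$, we have $\operatorname{Re}\Theta+\frac12\log\Omega\ge\delta\cosh(v/2)$ and $x\Theta'(x)=O(\cosh(v/2))$.*

**Proof.** Put $\eta=T^{-2}$, and let $V_T$ be the Green potential of $\nu_T$. For $\zeta$ near $0$, we have $\mathcal G(z,\zeta)\le C+\log^+(1/|z-\zeta|)$, and $\nu$ has density $O(|\zeta|^{\alpha-1})$. Hölder's inequality and the symmetry $z\mapsto1/z$ give

$$
\sup|V_T-V|=O(e^{-\alpha T/2})=o(\eta).
$$

Let $\mu$ be the balayage of $\nu_T$ onto $E$ [17, Section II.4]. It is a probability measure, and $P_\mu(z)=\int\log|z-y|\,d\mu(y)$ equals $V_T+P$ up to a constant. Thus $P_\mu$ is continuous, and $P_\mu(x+i\tau)\to P_\mu(x)$ uniformly on $\mathbb R$ as $\tau\downarrow0$.

Fix a small $\tau>0$. For a large even $N_*$, approximate $\mu$ weakly by equal masses at $pN_*/2$ points $y_l\in E$. Their logarithmic potential approximates $P_\mu$ uniformly on $\mathbb R+i\tau$. Taking $\omega$ to be a suitable positive multiple of $\prod_l((z-y_l)^2+\tau^2)$, we obtain

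$$
|\log\Omega-(pV-2\sigma-2\eta)|\le\eta\quad\text{on }\mathbb R .
$$

Now $pV-2\sigma=-2U-(8-2p)\phi\le0$, and $V=0$ on $E$. This proves (1). It also gives $\frac12\log\Omega\ge-U-\frac32\eta$ on $(0,\infty)$.

Regard $\Theta_0=\sigma+i(p\Psi+4\Phi)$ as a function of $u$. Its real part is $U$, and it extends across $\operatorname{Im}u=\pi$ by reflection. Define

$$
\Theta(e^u)=\Theta_0\bigl(i\pi+(1-\delta)(u-i\pi)\bigr)+2\eta(1+iu/\pi)+\delta\cosh(u/2).
$$

The assertions about $\operatorname{Re}\Theta$ in (2) are immediate. Since $U$ is continuous and vanishes at both ends of the strip, the real part of the first term tends uniformly to $U$ on the real $u$-axis as $\delta\downarrow0$. Its $u$-derivative is bounded there for fixed $\delta$. Thus (3) holds for small $\delta$.

Finally, as $\delta\downarrow0$,

$$
\frac1{2\pi}\frac d{dv}\operatorname{Im}\Theta(-e^v)\to\varrho(v)+\frac\eta{\pi^2}
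$$

uniformly for $|v|\le T+1$. In the variable $v$, the density of $\nu_T$ is $\varrho+O(e^{-\alpha T})$. The remaining assertions in (2) follow. ∎

Fix these data. Let $\|\cdot\|$ be the norm of the Sobolev algebra $H^1(0,\infty)$, scaled so that it is submultiplicative and dominates the supremum norm. Functions in $W^{1,\infty}(0,\infty)$ act as bounded multipliers on this algebra.

Suppose that $g\in H^1(0,\infty)$ is real and $g(0)=0$. Its extension by zero belongs to $H^1(\mathbb R)$, so its Fourier transform $\hat g$ is integrable, and

$$
\mathcal Cg(z):=\int_0^\infty\frac{g(x)}{x-z}\,dx=i\int_0^\infty\hat g(s)e^{isz}\,ds\qquad(z\in\mathbb H).
$$

It follows that $\mathcal Cg$ is continuous on $\overline{\mathbb H}$, tends to zero at infinity, and satisfies

$$
\sup|\mathcal Cg|+\|\mathcal Cg\|\le C\|g\|,\qquad \operatorname{Im}\mathcal Cg=\pi g\ \text{ on }(0,\infty). \tag{3.7}
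$$

**Proof of Lemma 3.5.** Put

$$
W_N(x)=\frac x{1+x}\,\Omega(x)^{N/2},\qquad \mathcal N_N=\{z:\operatorname{dist}(z,J_{T+1})<1/N\}.
$$

Since $\Omega'/\Omega$ is bounded on $(0,\infty)$, Lemma 3.6(1) shows that $W_N\to0$ in $W^{1,\infty}(0,\infty)$.

We shall choose a small $\gamma\in(0,1/2)$ and then a large multiple $N_0$ of $N_*$. Below, $c$ and $C$ denote positive constants independent of $\gamma$, $N_0$, and $N$, which may change from line to line. Call $Y\in\mathcal P$ *admissible at level* $N$ if $B=(Y-i\pi)/(Y+i\pi)$ is analytic and zero-free in $\mathcal N_N$ and satisfies

$$
\|B/W_N\|\le\gamma,\qquad |B'/B+N\Theta'|\le N/N_0-1\ \text{ in }\mathcal N_N . \tag{3.8}
$$

For $B=e^{-N_0\Theta}$, the function $Y_0=i\pi(1+B)/(1-B)$, extended by reflection, is admissible at level $N_0$. Indeed, Lemma 3.6(3) gives $\|B/W_{N_0}\|\to0$ as $N_0\to\infty$. We now take $Y$ admissible at level $N=2^jN_0$ and construct $Y_+$ admissible at level $2N$.

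*Step 1: Squaring.* By (3.8), $\|B\|\le1/2$. Apply one Newton step for the equation $Y^2=-\pi^2$:

$$
\widetilde Y=\frac12\Bigl(Y-\frac{\pi^2}Y\Bigr)=i\pi\frac{1+B^2}{1-B^2}\in\mathcal P .
$$

Its poles are the poles of $Y$, with halved residues, and the zeros of $Y$. These are the points where $B=1$ and $B=-1$, respectively.

On the negative axis, $|B|=1$. Hence (3.8) implies $c\le|B|\le C$ in $\mathcal N_N$. It also shows that $\arg B$ is monotone on $J_{T+1}$, with $|(\arg B)'|/N$ within $1/N_0$ of $|\Theta'|$. The poles of $\widetilde Y$ in $\mathcal N_N$ are therefore at least $c/N$ apart, and their residues $-i\pi B/B'$ have modulus at least $c/N$.

*Step 2: A rational weight.* Divide $J_T$ into $N$ intervals of equal $\nu_T$-measure. By Lemma 3.6(2), $\arg B$ changes by more than $2\pi$ on each of them. Choose a zero $\xi_l$ and a pole $\zeta_l$ of $Y$ in the interior of the $l$th interval. Choose one further zero $\xi_0\in J_{T+1}\setminus J_T$, and set

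$$
Q(z)=\frac{z\,\omega(z)^{N/N_*}}{(z-\xi_0)\prod_{l=1}^N(z-\xi_l)^2(z-\zeta_l)^{p-2}} .
$$

This function vanishes at $0$ and is bounded at infinity. Surround each pole of $Q$ by an open disc of radius $N^{-2}$. These discs are disjoint, lie in $\mathcal N_N$, and each contains exactly one pole of $\widetilde Y$. We claim that

$$
\|(Q/W_{2N})^{\pm1}\|_{W^{1,\infty}(0,\infty)}\le C,\qquad |Q|\le e^{-cN}\ \text{ in }\mathcal N_N\text{ outside the discs}. \tag{3.9}
$$

For any function $h$ of bounded variation,

$$
\Bigl|\sum_{l=1}^Nh(\xi_l)-N\int h\,d\nu_T\Bigr|\le\operatorname{Var}_{J_T}h,
$$

and the same holds for the $\zeta_l$. Taking $h(\zeta)=\log(x-\zeta)$ and $h(\zeta)=1/(x-\zeta)$, with $x>0$, proves the first claim. For the second, take $h(\zeta)=\log\max\{|z-\zeta|,N^{-2}\}$, whose variation is $O(\log N)$. This gives $|Q(z)|\le N^C\Omega(z)^N$ in $\mathcal N_N$ outside the discs. By continuity, $\Omega\le e^{-\eta/2}$ in $\mathcal N_N$, which proves (3.9).

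*Step 3: Correcting the imaginary part.* On $(0,\infty)$, put $\rho=\pi^{-1}\operatorname{Im}\widetilde Y-1$. The function

$$
\frac{\widetilde Y-i\pi}{W_{2N}}=\frac{2\pi i\,x}{1+x}\,\frac{(B/W_N)^2}{1-B^2} \tag{3.10}
$$

vanishes at $0$ and has norm at most $C\gamma^2$. By (3.9), the same is true of $\rho/Q$. For $b\in\mathbb R^N$, define

$$
D(z)=1+\sum_{l=1}^N\frac{b_l}{z-\xi_l},\qquad K=\mathcal C(D\rho/Q),\qquad Z=\frac{QK}D,\qquad Y_+=\widetilde Y-Z .
$$

Let $Q_l=\lim_{z\to\xi_l}(z-\xi_l)^2Q(z)$. We determine $b$ from the real linear system

$$
b_l\operatorname{Res}_{\xi_l}\widetilde Y=Q_l\,K(\xi_l),\qquad l=1,\dots,N. \tag{3.11}
$$

The maximum principle and (3.9) give $|Q_l|\le e^{-cN}$. By (3.7), $K(\xi_l)$ is an affine function of $b$ whose coefficients are bounded by $C$. Thus (3.11) has the form $b=b^0+\mathsf Tb$, where the $\ell^1$ norms of $b^0$ and $\mathsf T$ are at most $CN^2e^{-cN}$. It has a solution with $\|b\|_{\ell^1}\le e^{-cN}$.

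For this solution, $D-1$ is exponentially small outside the discs and also in $W^{1,\infty}(0,\infty)$. By (3.7) and (3.9), the function $Z$ has no poles outside the discs, tends to zero at $0$ and $\infty$, and satisfies

$$
\|Z/W_{2N}\|\le C\gamma^2,\qquad |Z|\le e^{-cN}\ \text{ in }\mathcal N_N\text{ outside the discs}. \tag{3.12}
$$

Moreover, $\operatorname{Im}Z=\pi\rho$ on $(0,\infty)$, so $\operatorname{Im}Y_+=\pi$ there.

*Step 4: Poles and positivity.* In the disc about $\xi_l$, where $l\ge1$, write

$$
Y_+=\frac{(z-\xi_l)(D\widetilde Y-QK)}{(z-\xi_l)D}.
$$

The numerator is analytic by (3.11). By Rouché's theorem, the denominator has exactly one zero, which is real by symmetry. In every other disc, $Y_+$ has at most a simple pole at the center. Integration around each circle, together with (3.12), shows that the residue of $Y_+$ differs from that of $\widetilde Y$ by at most $e^{-cN}$. Thus each disc contains exactly one pole of $Y_+$, and its residue is negative.

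In particular, all poles of $Y$ remain poles of $Y_+$. If $p=2$, then $Z$ is analytic at these points, so their residues are exactly halved.

The harmonic function $\operatorname{Im}Y_+$ has a nonnegative lower limit at every boundary point of $\mathbb H$. At the poles this follows from the sign of the residues. At $0$ and $\infty$ it follows from $\operatorname{Im}Y_+\ge-|Z|$. The minimum principle now gives $Y_+\in\mathcal P$.

*Step 5: Admissibility.* Put $B_+=(Y_+-i\pi)/(Y_++i\pi)$. By (3.10) and (3.12), $\|(Y_+-i\pi)/W_{2N}\|\le C\gamma^2$. Hence $\|B_+/W_{2N}\|\le C\gamma^2\le\gamma$, provided that $\gamma$ was chosen small enough.

In $\mathcal N_N$, the functions

$$
\widetilde Y+i\pi=\frac{2\pi i}{1-B^2},\qquad \widetilde Y-i\pi=\frac{2\pi iB^2}{1-B^2}
$$

have modulus at least $c$. By (3.12), the ratios $(Y_+\pm i\pi)/(\widetilde Y\pm i\pi)$ are $1+O(e^{-cN})$ outside the discs. In each disc, $Y_+$ and $\widetilde Y$ both have one pole, so the argument principle shows that $Y_+\pm i\pi$ has no zero there. Therefore $B_+$ is analytic and zero-free in $\mathcal N_N$, and the maximum principle gives

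$$
|B_+/B^2-1|\le e^{-cN}\quad\text{in }\mathcal N_N. \tag{3.13}
$$

Cauchy's estimate yields $|B_+'/B_+-2B'/B|\le1$ in $\mathcal N_{2N}$. Since $2(N/N_0-1)+1=2N/N_0-1$, the function $Y_+$ is admissible at level $2N$.

Iteration produces $Y_1,Y_2,\dots$. Property (1) follows from Step 3, (3.8), and Lemma 3.6(1). Property (2) was proved in Step 4.

For (3), let $2\pi\Delta_j$ be the variation of $\arg B$ on $J_T$ at level $N_j$. Then $n_j=\Delta_j+O(1)$, and (3.13) gives $\Delta_{j+1}=2\Delta_j+O(1)$. Thus $n_j/N_j$ converges. The limit is at least $1$ by Step 2. By (3.8) and Lemma 3.6(2), it is at most $1+1/T+e^T/N_0$, which is at most $1+2/T$ for large $N_0$. ∎

## 4. Numerical values of the rates

The following table evaluates (2.2) at the three condition numbers used in [3]. It also lists the GL rate $2\log\{(\kappa^{1/4}+1)/(\kappa^{1/4}-1)\}$ [18, Eq. (4)]. The entries are values of these formulas and do not come from running the schemes.

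| $\kappa$ | GL | $\sigma_{1/2}/2$ | $\sigma_{1/4}$ | $\sigma_{1/3}$ | $\sigma_{1/2}$ |
|---|---|---|---|---|---|
| $10^1$ | 2.545 | 1.965 | 2.639 | 3.327 | 3.930 |
| $10^4$ | 0.401 | 0.824 | 1.339 | 1.515 | 1.647 |
| $10^7$ | 0.071 | 0.522 | 0.911 | 0.990 | 1.045 |

For $\kappa=10^7$, a nearly optimal doubling scheme asymptotically uses about 6% more nodes than an optimal unrestricted rule of the same accuracy. For recursive schemes the excess is about 15%, whereas the rate $\sigma_{1/2}/2$ corresponds to 100%. These comparisons concern the accuracy reached at each level. They do not include the overshoot incurred when a prescribed tolerance falls between two levels.

## 5. Concluding remarks

For Hermitian matrices with spectrum in a known positive interval, Theorem 3.1 determines the supremum of the convergence rates under node doubling for two forms of reuse. In particular, the update (2.1) used by Okayama and Setogawa is compatible with geometric convergence to $\log(A)$ at every rate below $\sigma_{1/4}$, and at no rate above it. Storing and reweighting the individual evaluations changes this limit to $\sigma_{1/3}$.

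We have not shown that either supremum is attained. The construction is an existence proof in exact arithmetic: it depends on $\kappa$, and its initial size $N_0$ has not been estimated. Computing such schemes with a small initial size, and determining the optimal rates for growth factors other than two, remain open.

## Appendix A. An auxiliary inequality from the argument principle

Let $g$ be a nonzero polynomial in $\log z$ with rational coefficients, where $0\le\operatorname{Im}\log z\le\pi$. For $a\in\overline{\mathbb H}\setminus\{0\}$, let $m(a)$ be the order of $g$ at $a$, taken negative at a pole. At $0$ and $\infty$, define $m$ by the leading behavior $cz^{m(0)}(\log z)^d$ and $cz^{-m(\infty)}(\log z)^d$, respectively. These asymptotics show that $g$ has finitely many zeros and poles in $\overline{\mathbb H}$.

**Lemma A.1.** *Let $H\in\{\Phi,\Psi\}$ and $h=\operatorname{Im}H$. Let $I$ be one of the two open real half-axes. Suppose that $g$ takes no negative real value on $I$, and that on the other half-axis either $h=0$ or $g$ is real. Let $\jmath(a)$ be the jump, from left to right, of the principal argument of $g$ at $a\in I$. Then*

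$$
\int_{\mathbb R}\log|g|\,d\operatorname{Re}H\ge2\pi\sum_{a\in\mathbb H}m(a)h(a)+\pi\sum_{a\in\mathbb R\cup\{\infty\}}m(a)h(a)+\sum_{a\in I}\jmath(a)h(a)-C,
$$

*where $C$ depends only on $H$.*

**Proof.** Indent the boundary of $\mathbb H$ at $0$, $\infty$, $e^{\pm L}$, and the real zeros and poles of $g$. Apply the residue theorem to $Hg'/g$, take real parts, and integrate by parts around the closed contour. This gives

$$
\oint\log|g|\,d\operatorname{Re}H=2\pi\sum_{a\in\mathbb H}m(a)h(a)-\oint h\,d\arg g .
$$

As the indentations shrink, their contributions to the left side vanish by the derivative bounds following (3.2). The arc at $a$ contributes $\pi m(a)h(a)$ to the right side in the limit.

The half-axis other than $I$ contributes nothing to $\oint h\,d\arg g$. On $I$, the principal argument $\theta$ is smooth between zeros and poles, and $|\theta|\le\pi$. Integrating by parts on these pieces, we find that the contribution of $I$ to the right side is at least

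$$
\sum_{a\in I}\jmath(a)h(a)-\pi\operatorname{Var}_Ih-2\pi\max h .
$$

This proves the lemma. ∎
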